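# On the Limits of Relaxing the Margin Condition in Error Estimation for the Partitioning Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The resubstitution and deleted estimates of the error of the partitioning rule are known to be asymptotically normal when there are $o(\sqrt n)$ cells and every cell satisfies a margin condition. We determine how much probability the cells violating this condition may carry when arbitrary error estimates are allowed. Suppose that there are $m_n\to\infty$ cells, that $m_n/n\to0$, and that the cells with margin at most $c\in(0,1)$ have total probability at most $w_n$. The minimax mean squared error is then asymptotic to
$$\frac1n\left(\frac{1-c^2}{4}+\frac{w_n\sqrt{\log m_n}}{\sqrt{2\pi^3}}\right).$$
A smoothed deleted estimate attains this value without knowing $c$ or $w_n$. For shrinking cells it is asymptotically normal at rate $1/\sqrt n$ if $w_n\sqrt{\log m_n}\to0$. For cubic partitions of side $n^{-\beta}$, $0<\beta<1/d$, and under monotonicity assumptions on $w_n$, this threshold is sharp even for a fixed distribution: every sequence of estimates has a counterexample with uniform features and noiseless labels.

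## 1 Introduction

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, where $\mathcal X\subset\mathcal R^d$. Write $\mu$ for the distribution of $X$, and put
$$\eta(x)=\mathbf P\{Y=1|X=x\},\qquad \nu(A)=\int_A\eta\,d\mu .$$
The smallest error probability of a classifier is the Bayes error $L^*=\mathbf E\min(\eta(X),1-\eta(X))$. The data $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ are independent copies of $(X,Y)$.

Let $\mathcal P_n=\{A_{n1},\dots,A_{nm_n}\}$ be a deterministic partition of $\mathcal X$ into nonempty Borel cells. Let $N_j$ and $M_j$ count the sample points in $A_{nj}$ with labels 1 and 0. The partitioning rule $g_n$ decides 1 on $A_{nj}$ if $N_j>M_j$, and 0 otherwise. An error estimate is a function $T_n$ of the data that is meant to approximate
$$L_n=\mathbf P\{g_n(X)\ne Y|D_n\}.$$
We denote by $g_n^*$ the best classifier that is constant on the cells, with ties decided as 0, and by $R_n^*$ its error probability.

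Pintér (2002), building on Györfi and Horváth (1998), showed that $\sqrt n(T_n-L_n)$ is asymptotically normal for the resubstitution and deleted estimates. Apart from regularity of $\mu$ and of the cells, she assumed that $m_n^2/n\to0$ and that
$$|\mu(A_{nj})-2\nu(A_{nj})|>c\,\mu(A_{nj})\tag{1}$$
for all $n$ and $j$. She also observed that resubstitution can fail without (1). We ask how far (1) can be relaxed if the estimate may be chosen freely.

Call a cell *good* if it satisfies (1) and *bad* otherwise. Let $W_n$ be the total probability of the bad cells. We allow $c=c_n>0$ to depend on $n$, and assume that
$$m_n\to\infty,\qquad \sup_n c_n<1,\qquad \frac{m_n}{nc_n^4}\to0.\tag{2}$$
For fixed $c$ the last condition is $m_n/n\to0$.

In Section 2 we construct an estimate that is asymptotically normal for shrinking cells whenever $W_n=o(1/\sqrt{\log m_n})$. Some relaxation of (1) is needed in the simplest examples: by Proposition 1, for uniform $X$ and intervals of length $n^{-1/3}$, condition (1) forces the Bayes classifier to be constant. Section 3 contains the main results. Theorem 2 gives the exact asymptotic minimax risk under the constraint $W_n\le w_n$. Theorem 3 shows, for cubic partitions, that the threshold $1/\sqrt{\log m_n}$ persists when the distribution does not change with $n$.

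Without a margin condition, the classical bound on the mean squared error of the deleted estimate is of order $n^{-1/2}$ (Devroye, Györfi and Lugosi (1996), Sec. 24.5). Nachum, Urbanke and Weinberger (2025) used majority votes to prove lower bounds for $k$-fold cross-validation. Feldman et al. (2026) study which data-dependent probabilities can be estimated by any method.

The closest result known to us concerns $m$ Gaussian observations with known variances. Chen et al. (2025) estimate the expected payoff of a threshold decision with a sinc kernel, and show that the minimax order of the mean squared error is $\sqrt{\log m}/m$. The same order occurs for normal mixture densities (Kim (2014)). So neither the idea of removing high frequencies nor the square root of the logarithm originates here. Our lower bound follows the scheme used for analytic densities by Golubev and Levit (1996), in which the van Trees inequality is applied along a sinc-shaped perturbation. What we add is the exact risk for binary labels and unknown cell probabilities, its dependence on the margin, and the fixed counterexample.

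Throughout, $\kappa=1/\sqrt{2\pi^3}$, and $C$ denotes a constant that may change from line to line.

## 2 Rate of Convergence

The resubstitution estimate is $\hat L_n=\frac1n\sum_j\min(N_j,M_j)$. Pintér's expression for the deleted estimate can be written as
$$\bar L_n=\hat L_n+\frac1n\sum_jH_0(N_j,M_j),\qquad H_0(k,l)=k\left(I_{\{l=k-1\}}+I_{\{l=k\}}\right).$$
The correction vanishes except near ties, where it is large. We replace it by one with almost the same mean and a much smaller variance.

Let $\Lambda_k(u)=\sum_i\binom ki(-u)^i/i!$ be the Laguerre polynomials. The functions $\ell_k(u)=e^{-u/2}\Lambda_k(u)$ form an orthonormal basis of $L_2(0,\infty)$. Fix a smooth nonincreasing function $\phi_0$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put
$$U=\tfrac12\log m_n+2\log\log m_n,\qquad \epsilon=U^{-1/4},$$
$$\phi(u)=\phi_0\left(\frac{u-U}{\sqrt U}\right),\qquad \chi(t)=\phi_0\left(\frac t\epsilon-1\right),$$
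and
$$\Phi(k,l)=\int_0^\infty\phi\,\ell_k\ell_l\,du,\qquad H(k,l)=k\big(\Phi(k-1,l)+\Phi(k,l)\big),$$
with $H(0,l)=0$. The choice $\phi\equiv1$ would give $H=H_0$. With a sharp cutoff, $\Phi$ is the discrete Laguerre kernel of Borodin and Olshanski (2017). The *smoothed deleted estimate* is
$$\tilde L_n=\hat L_n+\frac1n\sum_j\chi\left(\frac{N_j+M_j}n\right)H(N_j,M_j).$$

**Theorem 1** *Assume (2), and put*
$$V_n=\kappa W_n\sqrt{\log m_n},\qquad Z_n=\sum_{i=1}^n\left(I_{\{g_n^*(X_i)\ne Y_i\}}-R_n^*\right).$$
*Then, uniformly over all distributions of $(X,Y)$,*

*(i) $n\mathbf E(\tilde L_n-L_n-Z_n/n)^2\le V_n+o(1+V_n)$,*

*(ii) $n\mathbf E(\tilde L_n-L_n)^2\le R_n^*(1-R_n^*)+V_n+o(1+V_n)$.*

PROOF

Cells of probability zero can be ignored. Write $m=m_n$, $c=c_n$, $\mu_j=\mu(A_{nj})$, $\lambda_j=n\mu_j$, $a_j=n\nu(A_{nj})$ and $b_j=\lambda_j-a_j$. Let $\mathbf E'$ and $\mathbf P'$ refer to the model in which $N_j$ and $M_j$ are independent Poisson variables with means $a_j$ and $b_j$.

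(i): We have $n(L_n-\hat L_n)=\sum_j\Delta_j$ and $Z_n=-\sum_j\Delta_j^*$, where
$$\begin{aligned}\Delta_j&=(a_j-N_j)I_{\{N_j\le M_j\}}+(b_j-M_j)I_{\{N_j>M_j\}},\\ \Delta_j^*&=(a_j-N_j)I_{\{a_j\le b_j\}}+(b_j-M_j)I_{\{a_j>b_j\}}.\end{aligned}$$
Put $e_j=\Delta_j-\Delta_j^*$ and $\zeta_j=N_j-M_j-(a_j-b_j)$. Then
$$|e_j|\le|\zeta_j|I_{\{|\zeta_j|\ge|a_j-b_j|\}}.$$
In both models the second moment of $\zeta_j$ is at most $\lambda_j$, and its fourth moment is at most $C(\lambda_j+\lambda_j^2)$. Hence, in both models,
$$\mathbf Ee_j^2\le\lambda_j\ \text{ for every cell},\qquad \mathbf Ee_j^2\le C/c^2\ \text{ for a good cell}.\tag{3}$$

Let $H_j=H(N_j,M_j)$, $\xi_j=H_j-e_j$ and $\hat\mu_j=(N_j+M_j)/n$. Then
$$n(\tilde L_n-L_n)=Z_n+S_1+S_2-S_3,$$
where
$$S_1=\sum_j\chi(\mu_j)\xi_j,\qquad S_2=\sum_j(\chi(\hat\mu_j)-\chi(\mu_j))H_j,\qquad S_3=\sum_j(1-\chi(\mu_j))e_j.$$

By Lemma A.1(i), $\sum_jH_j^2\le C\sqrt U\sum_jN_j^{3/2}\le C\sqrt U n^{3/2}$. Also $\mathbf E\sum_j(\hat\mu_j-\mu_j)^2\le1/n$. The Cauchy–Schwarz inequality gives
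$$\mathbf ES_2^2\le C\epsilon^{-2}\sqrt{Un}=o(n).$$
Only cells with $\mu_j>\epsilon$ contribute to $S_3$. There are at most $1/\epsilon$ of them, and each has $\sqrt{\lambda_j}\le\mu_j\sqrt{n/\epsilon}$. By (3) and (2),
$$\mathbf ES_3^2\le\left(\frac C{c\epsilon}+W_n\sqrt{\frac n\epsilon}\right)^2\le\frac{C\sqrt U}{c^2}+2nW_nU^{1/4}=n\,o(1+V_n).$$

To treat $S_1$, put $\sigma_j^2=\mathbf E'\xi_j^2$. Since $\pi^{-3/2}\sqrt U\sim\kappa\sqrt{\log m}$, Lemma A.2 and (3) give
$$\sum_{\rm bad}\sigma_j^2\le(1+o(1))nV_n,\qquad \sum_{\rm good}\sigma_j^2\le C\left(\frac m{c^4}+\frac{\sqrt{mn}}{c^2}\right)=o(n).\tag{4}$$
Only cells with $\mu_j\le2\epsilon$ contribute to $S_1$. For these, $\mathbf E\xi_j^2\le(1+o(1))\sigma_j^2$ by Lemma A.3. Thus Lemma A.4 yields
$$Var(S_1)\le n\big(V_n+o(1+V_n)\big).$$

It remains to bound the mean. The identity $\mathbf E'N_jf(N_j)=a_j\mathbf E'f(N_j+1)$ and its analogue for $M_j$ show that
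$$\mathbf E'\Delta_j=a_j\mathbf P'\{N_j=M_j\}+b_j\mathbf P'\{N_j=M_j+1\}=\mathbf E'H_0(N_j,M_j).$$
As $\mathbf E'\Delta_j^*=0$, we get $\mathbf E'\xi_j=\mathbf E'(H-H_0)(N_j,M_j)$. Moreover $|\mathbf E\xi_j-\mathbf E'\xi_j|\le2\mu_j\sigma_j$ by Lemma A.3. With Lemma A.2(iii),
$$|\mathbf ES_1|\le CUe^{-U}(m+\sqrt{mn})+2\Big(2\epsilon\sum_j\sigma_j^2\Big)^{1/2}.$$
The first term is $O(\sqrt n/\log m)$. By (4), $(\mathbf ES_1)^2=n\,o(1+V_n)$, which proves (i).

(ii): Since $\mathbf EZ_n^2=nR_n^*(1-R_n^*)$, it suffices to show that $|\mathbf EZ_nS_1|=n\,o(1+V_n)$. Fix a cell with $\mu_j\le2\epsilon$. Condition on which sample points fall in it and on their labels. The conditional mean of the $i$th summand of $Z_n$ has absolute value at most 1 if $X_i\in A_{nj}$, and at most $\mu_j/(1-\mu_j)$ otherwise. These conditional means are independent and centered, so their sum has variance at most $2\lambda_j$. Therefore $|\mathbf EZ_n\xi_j|\le C\sqrt{\lambda_j}\,\sigma_j$. Summing separately over good and bad cells and using (4),
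$$|\mathbf EZ_nS_1|\le o(n)+Cn\sqrt{W_nV_n}=n\,o(1+V_n).\qquad\square$$

**Corollary 1** *If (2) holds, the largest diameter of a cell tends to zero, and $W_n\sqrt{\log m_n}\to0$, then*
$$\sqrt n(\tilde L_n-L_n)\xrightarrow{\mathcal D}N\big(0,L^*(1-L^*)\big).$$
*For $L^*=0$ this means convergence to zero in probability.*

PROOF

For shrinking cells $R_n^*\to L^*$, so the normalized binomial variable $Z_n/\sqrt n$ has the stated limit. Now apply Theorem 1(i). □

**Remark.** Let $\mathcal X=[0,1)^d$, and let the cells be cubes of side $n^{-\beta}$ with $0<\beta<1/d$. Suppose that $\eta$ is Hölder continuous and that
$$\mu\{|2\eta-1|\le t\}=o\big((\log(1/t))^{-1/2}\big)\qquad\text{as }t\to0.$$
Then Corollary 1 applies with $c_n=\frac12n^{-(1-\beta d)/5}$, because $|2\eta-1|$ is polynomially small on every bad cell of positive probability. No density is required.

**Remark.** Pintér (2002) states the limiting variance as $L^*/2$. The value should be $L^*(1-L^*)$ there too. Indeed, $n(\hat L_n-L_n)=Z_n-\sum_je_j$, and under her assumptions (3) bounds the $L_2$ norm of the last sum by $Cm_n/c=o(\sqrt n)$.

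The next proposition shows how restrictive it is to require (1) in every cell.

**Proposition 1** *Let $X$ be uniform on $[0,1]$, and let $A_{nj}=[(j-1)h_n,jh_n)$ with $h_n=n^{-\beta}$, $0<\beta<1$. If (1) holds with a fixed $c$ for all large $n$ and all cells inside $[0,1]$, then the Bayes classifier is almost everywhere constant.*

PROOF

If $jh_n\le1$, the endpoints of $A_{nj}$ and $A_{n+1,j}$ differ by at most $1/n$. The integrals of $1-2\eta$ over these two cells thus differ by at most $2/n$, which is less than $ch_n$ for large $n$. By (1) they have the same sign. So for large $n$ the sign depends only on $j$. Call it $s_j$.

Let $x\in(0,1)$ be a Lebesgue point of $\eta$, and let $j_n=\lfloor x/h_n\rfloor+1$. Then $|1-2\eta(x)|\ge c$, and $s_{j_n}$ is eventually the sign of $1-2\eta(x)$. Since $\beta<1$, the sequence $j_n$ visits every large integer. Hence this sign equals $\lim_js_j$, whatever $x$ is. □

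## 3 Lower Bounds

Both lower bounds use a family of priors along which $L_n$ moves while the distribution of the data hardly changes.

**Proposition 2** *Fix $0<\delta<1$, and let $r$ be large enough, depending only on $\delta$. Let $\mu$ give probability $w/r$ to each of $r$ cells, where $nw/r\ge\log^5r$, and fix $\eta$ outside these cells. Let $L'$ be the contribution of the $r$ cells to $L_n$, and put $\sigma^2=\kappa w\sqrt{\log r}/n$. There are priors, indexed by $|s|\le\sigma\log r$, for a constant value of $\eta$ on each of the $r$ cells, such that the joint laws of $\eta$ and $D_n$ satisfy*

*(i) $\mathbf E_sL'=\mathbf E_0L'+s$,*

*(ii) $Var_s(L')\le\delta^2\sigma^2$,*

*(iii) the Fisher information in $D_n$ about $s$ is at most $(1-\delta)^{-2}\sigma^{-2}$.*

*Given $X_1,\dots,X_n$, the probabilities of the label vectors in these cells are positive polynomials in $s$.*

PROOF

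In this proof constants may depend on $\delta$, and limits are taken as $r\to\infty$. Put
$$\lambda=nw/r,\qquad \Omega=\sqrt{(1-\delta)\log r},\qquad F(y)=\sqrt\lambda\tanh(y/\sqrt\lambda).$$
Note that $\lambda\ge\Omega^{10}$. Consider one cell, with counts $N$ and $M$, and set $\eta=\frac12(1+F(y)/\sqrt\lambda)$ on it. Write $K=N+M$ and $x=(N-M)/\sqrt\lambda$. The likelihood ratio of $y$ against 0 is
$$\mathcal L(y)=e^{xy}\cosh^{-K}(y/\sqrt\lambda).$$
Let $\mathbf E^{(0)}$ refer to $y=0$, and let $\mathbf E^{(1)}$ refer to $y$ drawn from $G=N(0,1/\delta)$. Define
$$f_\omega(y)=e^{(1+\delta)(\omega^2/2+i\omega y)},\qquad f(y)=\int_{-\Omega}^\Omega f_\omega(y)\,d\omega .$$
The function $f$ is real, $|f|\le2\Omega r^{(1-\delta^2)/2}$, and
$$\bar f=\int f\,dG=\int_{-\Omega}^\Omega e^{-(1+1/\delta)\omega^2/2}d\omega=O(1).$$
For $|t|\le t_0=\delta r^{-(1-\delta^2)/2}/(8\Omega)$ we have $|t(f-\bar f)|\le\delta/2$. Let $G_t$ be the probability measure with an atom of size $1-\delta$ at zero and with continuous part $(\delta+t(f-\bar f))\,dG$. The parameters $y_1,\dots,y_r$ of the cells are drawn independently from $G_t$. With the convention $\operatorname{sgn}0=-1$,
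$$L'=\frac w2-\frac{\sqrt\lambda}{2n}\sum_{j=1}^rF(y_j)\operatorname{sgn}x_j.\tag{5}$$
Under $G_t$ the second moment of $F(y)$ is at most $3/2$. Lemma A.4 bounds the variance of $L'$ by $w/n$, which gives (ii).

*Step 1: the perturbation as seen in the data.* Let $q(x)=\int_{-\Omega}^\Omega e^{i\omega x}d\omega=2\sin(\Omega x)/x$. We claim that
$$\begin{aligned}\mathbf E^{(1)}\{f(y)|N,M\}&=q(x)+O(1),\\ \mathbf E^{(1)}\{f(y)F(y)|N,M\}&=q'(x)+q(x)\mathbf E^{(1)}\{y|N,M\}+O(1),\end{aligned}\tag{6}$$
where the remainders are bounded in $L_2$ under $\mathbf E^{(1)}$.

Let $\Theta$ be either 1 or $F$. In the integral $\int f_\omega\Theta\mathcal L\,dG$, shift the line of integration by $i\omega$. This is allowed because the integrand is analytic and has Gaussian decay in the strip $|\operatorname{Im}y|\le\sqrt\lambda$. We obtain
$$\mathbf E^{(1)}\{f_\omega(y)\Theta(y)|N,M\}=e^{i\omega x}\,\mathbf E^{(1)}\{e^{J}\Theta(y+i\omega)|N,M\},\tag{7}$$
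where
$$J=\int_y^{y+i\omega}\left(z-\frac K\lambda F(z)\right)dz.$$
In the strip, $|F(z)|\le C|z|$ and $|F(z)-z|\le C|z|^3/\lambda$. The count $K$ is binomial with mean $\lambda$ and is independent of $y$. So for $|\omega|\le\Omega$,
$$\|J\|_8\le C\left(\Omega^4/\lambda+\Omega^2/\sqrt\lambda\right)\le C\Omega^{-3}.$$
From $|\cosh(a+ib)|\ge\cosh a\cos b$ we get $|e^J|\le e^{-\omega^2/2}\cos^{-K}(\omega/\sqrt\lambda)$. Hence
$$\mathbf E^{(1)}|e^J|^8\le\exp\left(-4\omega^2+\lambda\big(\cos^{-8}(\omega/\sqrt\lambda)-1\big)\right)\le C.$$
Since $|e^J-1|\le|J|(1+|e^J|)$, it follows that
$$\|e^J-1\|_4\le C\Omega^{-3},\qquad \|e^JF(y+i\omega)-(y+i\omega)\|_2\le C\Omega^{-2}.$$
Integrating (7) over $\omega$ proves (6).

*Step 2: the slope of the mean.* Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,1)$ and $N(0,1+1/\delta)$. Given $y$, the variable $x$ is a sum of $n$ independent terms bounded by $1/\sqrt\lambda$. It has mean $F(y)$ and variance $1-F(y)^2/n$. By Lemma A.6 and the bounds on $F$,
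$$\left|\mathbf E^{(k)}h(x)-\int h\varphi_k\right|\le C\,\mathrm{Lip}(h)/\sqrt\lambda,\qquad k=0,1.$$
Both $q^2$ and $q'\operatorname{sgn}$ have Lipschitz constant $O(\Omega^3)$, the latter because $q'(0)=0$. As $\int q^2=4\pi\Omega$,
$$\mathbf E^{(0)}q(x)^2\le4\pi\Omega\varphi_0(0)+o(1),\qquad \mathbf E^{(1)}q(x)^2=O(\Omega).\tag{8}$$
Integration by parts gives $\int q'\operatorname{sgn}\cdot\,\varphi_1=-4\Omega\varphi_1(0)+O(1)$. Together with (6) and (8), this yields
$$\mathbf E^{(1)}\{(f(y)-\bar f)F(y)\operatorname{sgn}x\}=-4\Omega\varphi_1(0)+O(\sqrt\Omega).$$
By (5), the mean of $L'$ is an affine function of $t$ with slope
$$b=(2+o(1))\,\Omega\varphi_1(0)\sqrt{rw/n}.$$
Take $s=bt$ as the parameter. Then (i) holds. The range of $s$ is large enough, since $bt_0\ge r^{\delta^2/2}\sqrt{w/n}/C\ge\sigma\log r$.

*Step 3: the information.* Put $\rho=\int\mathcal L\,dG$ and $g=\mathbf E^{(1)}\{f-\bar f|N,M\}$. The likelihood ratio of $G_t$ against $y=0$ in one cell is $1-\delta+\rho(\delta+tg)$. So the information $I(t)$ from one cell is at most
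$$\|g\|_*^2,\qquad\text{where}\quad\|h\|_*^2=\mathbf E^{(0)}\frac{\rho^2h^2}{1-\delta+\rho\delta/2}\le\frac2\delta\,\mathbf E^{(1)}h^2 .$$
By (6), $\|g\|_*\le\|q(x)\|_*+O(1)$.

Consider the event $\{|x|\le\Omega^{-1/4},\ |K/\lambda-1|\le1/\Omega\}$. On it $\mathcal L(y)\le e^{|y|}$, and dominated convergence shows that, uniformly,
$$\rho\to\int e^{-y^2/2}dG=\varphi_1(0)/\varphi_0(0).$$
The complement of this event contributes at most $4\sqrt\Omega+4\Omega^4/\lambda=o(\Omega)$ to $\mathbf E^{(1)}q(x)^2$. With (8) we conclude that
$$I(t)\le(1+o(1))\frac{4\pi\Omega\,\varphi_1(0)^2}{(1-\delta)\varphi_0(0)}.$$
The law of the $X_i$ does not depend on $t$, and given the $X_i$ the labels in different cells are independent. Since $\varphi_0(0)/\pi=\kappa$, the information about $s$ is
$$\frac{rI(t)}{b^2}\le\frac{(1+o(1))\,n}{(1-\delta)\kappa w\Omega}=\frac{1+o(1)}{(1-\delta)^{3/2}\sigma^2}.$$
This proves (iii). □

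### 3.1 Minimax Risk

**Theorem 2** *Assume (2), and let $w_n\in[0,1]$ be arbitrary. Then*
$$\inf_{T_n}\ \sup_{W_n\le w_n}n\mathbf E(T_n-L_n)^2=(1+o(1))\left(\frac{1-c_n^2}4+\frac{w_n\sqrt{\log m_n}}{\sqrt{2\pi^3}}\right),$$
*where the supremum is over all distributions of $(X,Y)$ with $W_n\le w_n$. The estimate $\tilde L_n$ attains the right-hand side.*

PROOF

Write $c=c_n$, $m=m_n$ and $w=w_n$. If $W_n\le w$, then
$$1-2R_n^*=\sum_j|\mu(A_{nj})-2\nu(A_{nj})|\ge c(1-w).$$
Hence $R_n^*(1-R_n^*)\le(1-c^2)/4+w/2$, and the upper bound follows from Theorem 1(ii).

For the lower bound we may assume $0\le T_n\le1$. Suppose first that $1/\log m\le w\le1/2$. Fix $\delta<1/2$ and take
$$r=\min\left(m-1,\lfloor n/\log^6n\rfloor\right).$$
Then $\log r\sim\log m$ and $nw/r\ge\log^5r$. Use the priors of Proposition 2 on $r$ cells. Put the remaining probability $1-w$ on one further cell, and let $\eta=p$ there, with
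$$\frac{1-c}2-2n^{-1/4}<p<\frac{1-c}2.$$
This cell is good, so $W_n\le w$.

Let $s'=(1-w)p$. By (2), $nc^2\ge\sqrt n$ for large $n$. Hoeffding's inequality then shows that the rule decides 0 on the further cell, except with probability at most $e^{-\sqrt n/8}$. By Proposition 2(i) and (ii), for all $s$ and $s'$,
$$\|L_n-(\mathbf E_0L'+s+s')\|_2\le\delta\sigma+o(n^{-1/2}).\tag{9}$$

Given the $X_i$, the likelihood is a function of $s$ times a function of $s'$. The information matrix is therefore diagonal. The information about $s'$ is
$$\frac n{(1-w)p(1-p)}=\frac{1+o(1)}{\tau^2},\qquad \tau^2=\frac{(1-w)(1-c^2)}{4n}.$$
The ranges of $s$ and $s'$ are of larger order than $\sigma$ and $\tau$. Under the prior of Lemma A.5,
$$\mathbf E(T_n-\mathbf E_0L'-s-s')^2\ge(1-o(1))\left((1-\delta)^2\sigma^2+\tau^2\right).$$
By (9) and the triangle inequality, the average of $\mathbf E(T_n-L_n)^2$ over our prior is at least $(1-2\delta-o(1))^2(\sigma^2+\tau^2)$. Also
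$$n(\sigma^2+\tau^2)\sim\frac{1-c^2}4+\kappa w\sqrt{\log m}.$$
Since $\delta$ is arbitrary, the bound follows.

If $w<1/\log m$, the second term of the claimed risk is negligible. In this case put all the probability on the further cell and use only $s'$. If $w>1/2$, the first term is negligible. In this case take $p=0$ and use only $s$. □

Thus bad cells of total probability $o(1/\sqrt{\log m_n})$ cost nothing to first order. Under (2), a minimax risk of order $1/n$ is possible if and only if $w_n=O(1/\sqrt{\log m_n})$.

### 3.2 A Fixed Distribution

The unfavorable distributions in Theorem 2 change with $n$. That theorem therefore does not exclude a limit law that holds for each fixed distribution. The next result excludes it, even when $Y$ is a function of $X$. We place the difficulties for different sample sizes on disjoint sets and encode random labels in a fine grid. Both devices are familiar from slow-convergence theorems (Devroye, Györfi and Lugosi (1996), Ch. 7).

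**Theorem 3** *Let $X$ be uniform on $[0,1)^d$, and let $\mathcal P_n$ be induced by the grid of cubes of side $h_n=n^{-\beta}$, where $0<\beta<1/d$. Fix $c\in(0,1)$. Let $w_n>0$ decrease to zero, with $w_n\sqrt{\log n}$ nondecreasing for $n\ge2$.*

*For every sequence of estimates $T_n$ there is a Borel set $B$ such that, for $Y=I_{\{X\in B\}}$, we have $W_n\le w_n$ for all large $n$, and*
$$\mathbf P\left\{\sqrt n\,|T_n-L_n|\ge c_0\sqrt{w_n}\,(\log n)^{1/4}\right\}\ge\frac14$$
*for infinitely many $n$. Here $c_0>0$ depends only on $c$, $\beta$ and $d$.*

PROOF

Put $A=8/\beta$ and $\alpha=(1-c)/(8\sqrt A)$. We construct sample sizes $n_1<n_2<\cdots$ and sets $B_i$, and take $B=\bigcup_iB_i$. Each $n_i$ is chosen large enough for the estimates below, and so that
$$w_{n_{i+1}}\le\min\left(w_{n_i}/2,\ n_i^{-2}\right).\tag{10}$$

At stage $i$ write $n=n_i$. Let $Q_i$ be a union of $r=\lfloor\alpha w_nh_n^{-d}\rfloor$ whole cubes of $\mathcal P_n$ inside the slab where the first coordinate lies in $(2^{-i},2^{1-i})$. This is possible for large $n$, because $w_n\to0$. We have $\log r\sim\beta d\log n$ and $nh_n^d\ge\log^5r$. Apply Proposition 2 to these cubes with $\delta=1/100$, taking $\eta$ outside $Q_i$ to be the indicator of $B_1\cup\dots\cup B_{i-1}$. Here
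$$\sigma^2\sim\kappa\alpha\sqrt{\beta d}\;w_n\sqrt{\log n}\,/n,\tag{11}$$
so $\sqrt n\,\sigma$ is bounded away from zero.

The derivative in $s$ of the probability of any event determined by the data is at most half the square root of the Fisher information in absolute value. The laws of $D_n$ for $s=0$ and $s=\sigma/4$ are therefore within $0.13$ in total variation. The difference $L_n-L'$ is a known function of the data, so $T'=T_n-(L_n-L')$ is a statistic. For one of these two values of $s$,
$$\mathbf P_s\{|T'-\mathbf E_sL'|\ge\sigma/8\}\ge(1-0.13)/2.$$
By Chebyshev's inequality, $\mathbf P_s\{|L'-\mathbf E_sL'|>\sigma/32\}\le0.1024$. Hence some fixed $\eta$ drawn from the prior satisfies
$$\mathbf P\{|T_n-L_n|\ge3\sigma/32\}\ge0.33.$$

Next we remove the noise. Split each cube of $Q_i$ into small cubes of side $h_n/n^2$. Put each small cube in $B_i$ independently, with probability equal to the value of $\eta$ on it. The resulting noiseless sample can be coupled with the sample from $\eta$ so that the two agree unless two points share a small cube. That event has probability at most $h_n^d$.

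Passing from $\eta$ to the noiseless labels changes the error of every cellwise constant classifier by at most the sum of the absolute changes of the $\nu(A_{nj})$. This sum has expectation at most $n^{-d}=o(\sigma)$. So for some realization of $B_i$, the labels defined by $B_1\cup\dots\cup B_i$ give
$$\mathbf P\{|T_n-L_n|\ge\sigma/12\}\ge0.3.$$

By (10), all later sets together have volume at most $2n^{-2}$. They change the sample with probability at most $2/n$, and they change the error of any classifier by at most $2n^{-2}$. For the final set $B$ we thus have $\mathbf P\{|T_n-L_n|\ge\sigma/13\}\ge1/4$ at $n=n_i$. With (11), this is the claimed lower bound.

It remains to bound $W_n$ for every large $n$. Let $i$ be the smallest index with $n\le n_i^A$. There are at most $n^{1/A}$ earlier stages. The fine grid of each has at most $2dn^{3/A}$ hyperplanes meeting the unit cube. The cells of $\mathcal P_n$ cut by these hyperplanes have total volume at most
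$$2dn^{4/A}h_n=2dn^{-\beta/2}=o(w_n).$$
Up to a null set, any other cell is either contained in $\bigcup_{l<i}B_l$, and then it is good, or disjoint from that union. In the second case it can be bad only if $\bigcup_{l\ge i}B_l$ covers at least a fraction $(1-c)/2$ of it. The latter union has volume at most $2\alpha w_{n_i}$.

Finally, $w_{n_i}\le\sqrt A\,w_n$. For $n\le n_i$ this holds because $w_n$ decreases. For $n_i<n\le n_i^A$ it holds because $w_n\sqrt{\log n}$ does not decrease. Therefore
$$W_n\le o(w_n)+\frac{4\alpha\sqrt A}{1-c}\,w_n=\left(\tfrac12+o(1)\right)w_n.\qquad\square$$

In this example $L^*=0$ and $\log m_n\sim\beta d\log n$. Taking $w_n=a/\sqrt{\log n}$, with any $a>0$, shows that no estimate satisfies Corollary 1 if its hypothesis $W_n\sqrt{\log m_n}\to0$ is weakened to boundedness. If $w_n\sqrt{\log n}$ increases to infinity, however slowly, then $\sqrt n(T_n-L_n)$ is not even bounded in probability.

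## A Appendix

**Lemma A.1** *As $U\to\infty$, uniformly in $k,l\ge0$,*

*(i) $\sum_lH(k,l)^2\le(4/\pi+o(1))\sqrt U\,(k+2)^{3/2}$,*

*(ii) $\sum_kH(k,l)^2\le(4/\pi+o(1))\sqrt U\,(l+2)^{3/2}$,*

*(iii) $\sum_l(k-l)^2\Phi(k,l)^2\le C(k+1)$.*

PROOF

Integrals and norms are over $(0,\infty)$. We use the following standard facts (Szegő (1975), Ch. 5). The generalized Laguerre polynomials $\Lambda_i^{(a)}$ are orthogonal for the weight $u^ae^{-u}$, with squared norms $\Gamma(i+a+1)/i!$. Also
$$\Lambda_k'=\Lambda_{k-1}'-\Lambda_{k-1}=-\Lambda_{k-1}^{(1)},\qquad u\Lambda_k'=k(\Lambda_k-\Lambda_{k-1}),$$
$$-(u\ell_k')'+\tfrac u4\ell_k=(k+\tfrac12)\ell_k,\qquad \int u\ell_k^2=4\int u(\ell_k')^2=2k+1.\tag{12}$$

(i): For $k\ge1$ let $s_k=\ell_{k-1}+\ell_k$, $v=\ell_{k-1}-\ell_k$ and $Q=k/u-1/4$. The identities above give
$$s_k=2v',\qquad v''=-Qv,\qquad kv=ue^{-u/2}\Lambda^{(1)}_{k-1}=u\sum_{i<k}\ell_i.$$
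In particular $\int v^2/u=\int v^2/u^2=1/k$. The connection formula
$$\Lambda_{k-1}^{(1)}=\sum_{i+j=k-1}\frac{\Gamma(j+3/2)}{\Gamma(3/2)\,j!}\Lambda_i^{(-1/2)}$$
and the inequality $\Gamma(j+3/2)^2\le j!\,(j+1)!$ yield
$$\int\frac{v^2}{u^{5/2}}\le\frac4{\pi k^2}\sum_{i+j=k-1}(j+1)\frac{\Gamma(i+1/2)}{i!}=\frac{16\,\Gamma(k+3/2)}{3\pi k^2(k-1)!}\le\frac{16\sqrt{k+1}}{3\pi k}.$$
Consider the Sonin-type function
$$\mathcal E=\sqrt u\left((v')^2+Qv^2\right)-\frac{vv'}{2\sqrt u}-\frac{v^2}{8u^{3/2}}.$$
It vanishes at zero, and $\mathcal E'=\frac3{16}v^2u^{-5/2}-\frac14v^2u^{-1/2}$. So $\mathcal E\le\sqrt{k+1}/(\pi k)$ everywhere. Moreover
$$\frac{s_k^2}2=\frac{\mathcal E}{\sqrt u}+\frac{(v^2)'}{4u}+\frac{v^2}{8u^2}+\frac{(v^2)''}2.$$
Multiply by $\psi=\phi^2$ and integrate by parts:
$$\frac12\|\phi s_k\|^2=\int\frac{\psi\,\mathcal E}{\sqrt u}+\int v^2\left(\frac{3\psi}{8u^2}-\frac{\psi'}{4u}+\frac{\psi''}2\right).$$
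Since $|\psi'|$ and $u|\psi''|$ are bounded, the last integral is at most $C/k$. By Parseval's identity,
$$\sum_lH(k,l)^2=k^2\|\phi s_k\|^2\le\frac4\pi\left(U+\sqrt U\right)^{1/2}k\sqrt{k+1}+Ck.\tag{13}$$

(ii): For all $k\ge0$ we have $ks_k=-(2u\ell_k'+u\ell_k)'$, both sides being zero for $k=0$. Hence
$$H(k,l)=\int(2u\ell_k'+u\ell_k)(\phi\ell_l)'=\int\ell_k\,\mathcal B(\phi\ell_l),\qquad \mathcal Bf=uf'-2(uf')'.\tag{14}$$
The sum in (ii) is therefore $\|\mathcal B(\phi\ell_l)\|^2$. The same computation with $\phi\equiv1$ gives $\mathcal B\ell_l=(l+1)s_{l+1}-\ell_l$. Thus
$$\mathcal B(\phi\ell_l)=(l+1)\phi s_{l+1}-\phi\ell_l+u\phi'\ell_l-2(u\phi')'\ell_l-4u\phi'\ell_l'.$$
The functions $\sqrt u\,\phi'$ and $(u\phi')'$ are bounded uniformly in $U$. By (12), each of the last four terms has norm at most $C\sqrt{l+1}$. Apply (13) to the first term.

(iii): By (12),
$$(k-l)\Phi(k,l)=\int\ell_l\left((u\phi')'\ell_k+2u\phi'\ell_k'\right).$$
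Use Parseval's identity and the norm bounds just obtained. □

**Lemma A.2** *Let $N$ and $M$ be independent Poisson variables with means $a$ and $b$, and let $\lambda=a+b$. As $U\to\infty$, uniformly in $a$, $b$ and $0<c<1$,*

*(i) $\mathbf EH(N,M)^2\le(\pi^{-3/2}+o(1))\lambda\sqrt U$,*

*(ii) $\mathbf EH(N,M)^2\le C(c^{-4}+c^{-2}\sqrt\lambda)$ if $|a-b|>c\lambda$,*

*(iii) $|\mathbf E(H-H_0)(N,M)|\le CUe^{-U}(1+\sqrt\lambda)$.*

PROOF

Let $p_a$ be the Poisson probability function with mean $a$. Since $H(k,l)^2\le2k^2$, we always have $\mathbf EH^2\le2\lambda(1+\lambda)$. This proves (i) for $\lambda\le U^{1/4}$ and (ii) for $\lambda\le4/c$.

(i): Use $p_a(k)p_b(l)\le\frac12(p_a(k)^2+p_b(l)^2)$ and Lemma A.1 to get
$$\mathbf EH^2\le\left(\frac2\pi+o(1)\right)\sqrt U\,(\gamma(a)+\gamma(b)),\qquad \gamma(a)=\sum_kp_a(k)^2(k+2)^{3/2}.$$
The function $\gamma$ is locally bounded. As $a\to\infty$ we have $\sum_kp_a(k)^2\sim(4\pi a)^{-1/2}$, and the terms with $|k-a|>a^{2/3}$ are negligible. Hence $\gamma(a)\sim a/(2\sqrt\pi)$. For $\lambda>U^{1/4}$ this gives $\gamma(a)+\gamma(b)\le(1+o(1))\lambda/(2\sqrt\pi)$.

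(ii): Let $\lambda>4/c$. On the event $|N-M|<c\lambda/2$, the variable $\zeta=N-M-(a-b)$ exceeds $c\lambda/2$ in absolute value. This event contributes at most $2\mathbf E\{N^2(2\zeta/(c\lambda))^4\}\le Cc^{-4}$.

On the complement, $H(N,M)^2\le C(c\lambda)^{-2}N^2\Psi(N,M)$, where $\Psi(0,l)=0$ and, for $k\ge1$,
$$\Psi(k,l)=(k-1-l)^2\Phi(k-1,l)^2+(k-l)^2\Phi(k,l)^2.$$
By Lemma A.1(iii) and the symmetry of $\Phi$, we have $\sum_l\Psi(k,l)\le C(k+1)$ and $\sum_k\Psi(k,l)\le C(l+1)$. If $b\ge a$, use the first bound and $\max_lp_b(l)\le C\lambda^{-1/2}$. If $a>b$, use the second and $\max_kk^2p_a(k)\le C\lambda^{3/2}$. In both cases $\mathbf EN^2\Psi(N,M)\le C\lambda^{5/2}$.

(iii): By (14),
$$(H_0-H)(k,l)=\int2ue^{-u/2}\Lambda_k'\left((1-\phi)e^{-u/2}\Lambda_l\right)'du.$$
The factorial moments of $N$ give $\mathbf E\Lambda_N(u)=J_0(2\sqrt{au})$, where $J_0$ is the Bessel function. Expectation may be interchanged with differentiation and integration, because the corresponding series of absolute values grow more slowly than every exponential in $u$.

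Since $|J_0|\le1$ and $|J_0'(z)|\le Cz^{-1/2}$, the derivative of $J_0(2\sqrt{au})$ is at most $Ca^{1/4}$ in absolute value for $u\ge1$. So the expectation is bounded by $Ca^{1/4}(1+b^{1/4})\int_U^\infty ue^{-u}du$. □

**Lemma A.3** *Consider a cell of probability $p\le1/2$. Let $\rho$ be the density of the law of its counts $(N,M)$ with respect to the law of independent Poisson variables with the same means. Then, uniformly as $n\to\infty$,*
$$\rho\le(1+o(1))(1-p)^{-1/2},\qquad \mathbf E'(\rho-1)^2\le4p^2.$$

PROOF

Given $N+M=k$ the two laws agree. So $\rho$ is the ratio of the binomial to the Poisson probability of $k$, which equals $p_{n(1-p)}(n-k)/p_n(n)$. Stirling's formula gives the first bound.

For the second we use the method of Zacharovas and Hwang (2010). Write $((1+pz)e^{-pz})^n=\sum_i\alpha_iz^i$, so that $\alpha_0=1$ and $\alpha_1=0$. Parseval's identity for the Charlier polynomials gives
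$$\mathbf E'(\rho-1)^2=\sum_{i\ge2}i!\,\alpha_i^2(np)^{-i}.$$
We have $|\sum_i\alpha_iz^i|^2\le e^{np^2|z|^2}$. Averaging over a complex normal $z$ with $\mathbf E|z|^2=1/(2np^2)$ yields $\sum_{i\ge2}i!\,\alpha_i^2(2np^2)^{-i}\le1$. The claim follows because $2p\le1$. □

**Lemma A.4** *Let $K_j$ be the numbers of sample points in disjoint cells of probabilities $0<\mu_j<1$. Suppose that the square integrable variables $\xi_j$ are conditionally independent given these counts, and that the conditional law of $\xi_j$ depends only on $K_j$. Then*
$$Var\Big(\sum_j\xi_j\Big)\le\sum_j\frac{Var(\xi_j)}{1-\mu_j}.$$

PROOF

Expand $\mathbf E\{\xi_j|K_j\}-\mathbf E\xi_j=\sum_{k\ge1}\alpha_{jk}P_{jk}$ in the orthonormal Krawtchouk system
$$P_{jk}=\binom nk^{-1/2}\sum_{|I|=k}\ \prod_{i\in I}\frac{I_{\{X_i\in A_{nj}\}}-\mu_j}{\sqrt{\mu_j(1-\mu_j)}}.$$
Put $t_j=\sqrt{\mu_j/(1-\mu_j)}$. For $j\ne l$ we have $t_jt_l\le1$ and
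$$Cov(\xi_j,\xi_l)=\sum_k\alpha_{jk}\alpha_{lk}(-t_jt_l)^k.$$
For each $k$, the sum of these terms over $j\ne l$ is at most $\sum_j\alpha_{jk}^2t_j^2$. For $k=1$ this follows by completing the square. For $k\ge2$ it follows from
$$|\alpha_{jk}\alpha_{lk}|\,t_j^2t_l^2\le\frac{\mu_j\mu_l}2\left(\frac{\alpha_{jk}^2}{(1-\mu_j)^2}+\frac{\alpha_{lk}^2}{(1-\mu_l)^2}\right).$$
The covariances thus add up to at most $\sum_jt_j^2\,Var(\xi_j)$. □

**Lemma A.5** *(van Trees inequality, see Gill and Levit (1995)) Let a smooth model have parameters $s_i$ ranging over intervals of lengths $2h_i$. Suppose that its Fisher information matrix is diagonal, with entries at most $I_i$. Under the product of the squared-cosine priors on these intervals, every bounded statistic $T$ satisfies*
$$\mathbf E\Big(T-\sum_is_i\Big)^2\ge\sum_i\frac1{I_i+\pi^2/h_i^2}.$$

**Lemma A.6** *(Mean central limit theorem, see Goldstein (2010)) Let $S$ be a sum of independent variables, each within $t$ of its mean. Let $S'$ be normal with the same mean and variance as $S$. Then $|\mathbf Eh(S)-\mathbf Eh(S')|\le Ct\,\mathrm{Lip}(h)$ for every Lipschitz function $h$.*
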